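# Uniform Finite-time Non-overshooting Consensus of Integrator Chains by Static Protocols: The Least Dimension of a Linear Transmitted Vector Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-time non-overshooting consensus protocol of Li, Polyakov, Wang and Zheng, each follower is a chain of $n$ integrators and passes on an auxiliary vector of dimension $n$. This paper determines how far that vector can be shortened for disturbance-free agents, when the vector is linear in the states and the control is a memoryless time-invariant function of it. For every $n\ge3$, two scalars suffice. A continuous protocol achieves consensus by any prescribed deadline, from all initial states and on every leader-rooted directed graph, with no overshoot from any prescribed compact set of states strictly behind the leader. For every $n\ge2$, one scalar does not suffice: with a locally bounded control that is continuous away from zero, a stable closed loop cannot have a bounded settling time near the origin. For $n\ge3$, weighted homogeneous controls cannot attain dimension two without overshoot from rest. The construction is an existence result, and no robustness to noise is claimed.

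## I. Introduction

In leader-following consensus, the followers of a Multi-Agent System (MAS) must reproduce the state of a leader that most of them do not observe [2]. They may also have to arrive in finite time, and to do so without passing the leader. This paper studies the communication needed to meet both requirements.

The requirement on time is expressed by finite-time or fixed-time stability [3], [4], and the requirement on space by non-overshooting control [5]. Polyakov and Krstic combined the two for a single plant by homogeneous full-state feedback [6], [7]. Li, Polyakov, Wang and Zheng [1] extended this design to networks of $n$th-order integrators. Their agents pass on a *transmitted vector*, which can deliver to each follower any $m$ linear combinations of its error relative to the leader. Their linear protocol needs only one combination, in the spirit of the input-exchanging scheme of [8]. Their finite-time protocol uses all $n$.

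On the other hand, few signals are known to suffice when the controller has a memory or a clock. Examples are time-varying dynamic output feedback [9], hybrid output feedback [10], and the recent fixed-time designs with artificial delays and time-varying gains [11], [12]. Distributed differentiators exchange a single scalar, but each follower stores estimates of all the derivatives [13]. The protocols of [1] have neither a memory nor a clock, and we know of no earlier result that decides whether they need all $n$ combinations.

This paper answers that question for protocols of the form used in [1], in the absence of disturbances.

- For $n\ge2$ and a control that is locally bounded and continuous away from zero, one scalar cannot give *uniform* finite-time consensus, that is, stability with a locally bounded settling time (Theorem 1). An example with $n=2$ shows that uniformity cannot be dropped.
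- For $n\ge3$, a weighted homogeneous finite-time protocol with two scalars overshoots from rest (Proposition 1).
- For $n\ge3$, two scalars and a continuous control give fixed-time consensus with any prescribed deadline. No overshoot occurs from a cone that can be chosen to contain any compact set of states strictly behind the leader (Theorem 2).

The two scalars are the position error and the sum of all error components. The control makes the sum act both as a virtual input and as a register, in which a function of the unmeasured derivatives is computed while the follower moves. This virtual input cannot change sign freely. The design therefore needs a stabilizer that respects a sign constraint, and we construct one for every order.

Section II formulates the problem and Section III collects preliminary facts. Section IV proves the lower bounds, Section V gives the design, and Section VI concludes.

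*Notations:* $|\cdot|$ is the Euclidean norm or the length of an interval; $\eta_k$ is the $k$th canonical basis vector; $D=d/dt$; $U^h=U+[-h,h]$ for an interval $U$; a *bump* on an interval is a smooth nonnegative function of integral one supported in its interior; $C$ and $c$ are positive constants that may change from line to line.

## II. Problem Formulation

*1) Agent dynamics:* the leader $0$ and the followers $1,\dots,N$ obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_0=0,\tag{1}$$
where $A$ is the upper shift matrix and $B=\eta_n$. We use the same letters for chains of other lengths.

*2) Communication network:* the graph is fixed and directed, and every follower can be reached from the leader. Follower $i$ receives data from a set $\mathcal N_i$ of $n_i$ agents.

*3) Transmitted data:* besides its state, agent $i$ sends a vector $v_i\in\mathbb R^m$. As in [1],
$$v_0=0,\qquad v_i=\frac1{n_i}\sum_{j\in\mathcal N_i}\big(M(x_i-x_j)+v_j\big),\qquad u_i=f(v_i),\tag{2}$$
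with $M\in\mathbb R^{m\times n}$. Throughout, $f$ is locally bounded and continuous on $\mathbb R^m\setminus\{0\}$. This covers all controls in [1].

*4) Control problem:* by Lemma 1 below, the error $e=x_i-x_0=(y,\dot y,\dots,y^{(n-1)})^\top$ of every follower satisfies
$$y^{(n)}=f(Me).\tag{3}$$
Solutions are taken in the sense of Filippov [14], and are classical if $f$ is continuous. Uniqueness is not assumed, and all statements concern every solution.

**Definition 1.** *The protocol (2) achieves*

a) *finite-time consensus if the origin of (3) is Lyapunov stable and every solution vanishes from some instant on, the first such instant being its settling time;*

b) *uniform finite-time (resp., fixed-time) consensus if, in addition, the settling times are bounded on every bounded set of initial states (resp., on $\mathbb R^n$).*

*It is non-overshooting on a set $\mathcal C$ if $e(0)\in\mathcal C$ implies $y(t)\le0$ for all $t\ge0$.*

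The uniform notion is the one used in [6], and the homogeneous protocol of [1] has this property. If $\Omega$ is the set of states reachable from $\mathcal C$, then $\Omega^N$ is a positively invariant safe set of the kind required in [1]. The problem is to find the least $m$.

**Remark 1.** Nonlinear messages do not help as long as the errors remain decoupled. On the path $0\to1\to2$, let $v_1=\Phi(x_1,x_0)\in\mathbb R^m$. Suppose that some function of $(x_2,x_1,v_1)$ always equals $k(x_2-x_0)$, where $\Phi$ and $k$ are continuous. If $\Phi(0,a)=\Phi(0,b)$, then $a-b$ is a period of $k$. The periods form a closed group, which near zero coincides with a subspace $\Pi$. Hence $\Phi(0,\cdot)$ is injective on a small ball of $\Pi^\perp$, and invariance of domain gives $\dim\Pi^\perp\le m$. Thus $k(e)=f(Me)$ for a continuous $f$ and a matrix $M$ with $m$ rows.

## III. Preliminaries

### A. Elements of Graph Theory

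**Lemma 1** ([1, Lemma 1]). *The equations for $v_i$ in (2) have the unique solution $v_i=M(x_i-x_0)$.*

*Proof.* These equations say that each component of $v_i-M(x_i-x_0)$ is the average of its values over $\mathcal N_i$. Its maximum and minimum therefore propagate back to the leader, where the value is zero. ∎

### B. Elements of Stabilization Theory

**Lemma 2.** *Let $k$ be measurable and locally bounded. Let the origin of $y^{(n)}=k(e)$ be Lyapunov stable and attract all solutions. Then $k$ is invariant neither under the translations along $\eta_1$ nor under those along $\eta_n$.*

*Proof.* By stability, the zero function is a solution. Invariance along $\eta_1$ would make every constant a solution.

For $\eta_n$, recall that bounded sequences of solutions, and of solutions of ever finer mollifications of the equation, have subsequences converging to solutions [14, §§7–8]. Together with stability, this gives a time $T$ at which all solutions from the closed unit ball have norm at most $1/3$. The same holds with $1/2$ for a fine mollification of $k$. If $k$ is invariant along $\eta_n$, the mollified vector field has zero divergence. Its flow then preserves volume, a contradiction. ∎

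### C. Elements of Approximation Theory

The next lemma and the idea of its proof are due to Hanin and Sellke [15, Proposition 3].

**Lemma 3.** *Let $\varphi$ be continuous on a compact set $K\subset\mathbb R^d$, and let $\varepsilon>0$. Some finite composition of maps $q\mapsto\max\{q,l(z)\}$ and $q\mapsto\min\{q,l(z)\}$, with affine functions $l$, sends every $q\in\mathbb R$ to within $4\varepsilon$ of $\varphi(z)$, for every $z\in K$.*

*Proof.* By approximation and scaling, we may take $\varphi$ to be $1$-Lipschitz on $\mathbb R^d$. Put $m_p(z)=\varepsilon+p^\top(p-z)/\varepsilon$. If $|z|\le|p|$, then $m_p(z)\ge\varepsilon+|p-z|^2/(2\varepsilon)\ge|p-z|$, so
$$\varphi(z)\in[\varphi(p)-m_p(z),\ \varphi(p)+m_p(z)].$$
Finitely many of the open sets $\{z:|z|<|p|,\ m_p(z)<2\varepsilon\}$ cover $K$. In order of increasing $|p|$, take the maximum with the left endpoint and then the minimum with the right endpoint. After a step whose set contains $z$, the error is at most $4\varepsilon$. Later steps do not increase it. ∎

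## IV. Lower Bounds on the Transmitted Vector

### A. One Transmitted Scalar

**Theorem 1.** *Let $n\ge2$ and $m=1$. If the protocol (2) achieves finite-time consensus, then*

a) *the settling times are unbounded in every neighborhood of the origin;*

b) *$f$ is not monotone in any neighborhood of zero.*

*In particular, uniform finite-time consensus is impossible.*

*Proof.* By Lemma 2, $M\eta_1\neq0$ and $M\eta_n\ne0$. Rescale so that $M\eta_n=1$. A zero $v\ne0$ of $f$ would give the constant solution $y=v/(M\eta_1)$, so $f$ has a constant sign on each half-line. These signs differ, since otherwise $y^{(n-1)}$ could move in only one direction.

Put $v=Me$, $\xi=(y,\dots,y^{(n-2)})^\top$ and $V=|\xi|+|v|$. For a constant matrix $A_0$,
$$\dot\xi=A_0\xi+Bv,\qquad |\dot\xi|\le CV,\qquad |\dot v-f(v)|\le CV\ \text{ when }v\ne0.\tag{4}$$
Also, $\dot v=0$ almost everywhere on $\{v=0\}$. If $vf(v)>0$, then $\dot V\ge-CV$ and no nonzero solution settles. Hence $vf(v)<0$ for $v\neq0$, and $\dot V\le CV$.

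Let a nonzero solution settle at time $t_*$. Then
$$|\xi(t)|\le\big(\exp(C(t_*-t))-1\big)V(t).$$
So, just before $t_*$, we have $|\xi|\le|v|$, and $v$ has a constant sign $s$. Call such a sign *terminal*. The time in which $|v|$ makes its last passage from $b$ to $b/2$ tends to zero with $b$, and during that passage $|\dot v|\le|f(v)|+2C|v|$. Therefore, for every terminal sign $s$,
$$\frac1b\max_{b/2\le sv\le b}|f(v)|\to\infty\qquad\text{as }b\to0^+.\tag{5}$$

Now take a solution with $v(0)=0$ and a small $\xi(0)\ne0$. Let $t_0$ be the last zero of $v$ before $t_*$, and put $\alpha=|\xi(t_0)|>0$. On $(t_0,t_*)$, the sign $s$ of $v$ is terminal. By stability, the whole solution can be made as small as we wish.

a) Suppose that the settling times near the origin are at most $T$. Then $V\le\alpha\exp(CT)$ on $[t_0,t_*]$. Fix $\varepsilon>0$. For small $\alpha$, (5) gives a level $v^*$ with
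$$0<sv^*\le\varepsilon\alpha,\qquad |f(v^*)|>C\alpha\exp(CT).$$
By (4), $v$ cannot reach this level, so $|v|\le\varepsilon\alpha$ on $[t_0,t_*]$. Consequently,
$$0=\xi(t_*)=\exp(A_0(t_*-t_0))\xi(t_0)+O(\varepsilon\alpha),$$
with a constant that depends only on $A_0$ and $T$. This is false for small $\varepsilon$.

b) If $f$ is monotone near zero, (5) gives $|f(v)/v|\to\infty$ as $v\to0$ on the terminal side. Whenever $|v|=|\xi|$ on $(t_0,t_*)$, we then have
$$D(|v|-|\xi|)\le-|f(v)|+4C|v|<0.$$
So $|v|<|\xi|$ on $[t_0,t_*)$. This contradicts $|\xi|\le|v|$ near $t_*$. ∎

**Remark 2.** Non-uniform finite-time consensus with one scalar is possible for $n=2$. Take $v=y+\dot y$ and $f(v)=g(v)-v$. Let $g$ be odd and continuous, with $g(v)\le-v^{3/2}$ for $v>0$, with equality at the points $2^{-k}$, $k\ge1$, and with $\int_0^b dv/|g|=O(b^{2/3})$ as $b\to0$. One may take $g=-v^{3/2}-v^{1/3}$ outside intervals of length $8^{-k}$ around these points. Then
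$$\dot y=v-y,\qquad \dot v=g(v)-y,$$
and $y^2+v^2$ is a strict Lyapunov function.

In $U=\{v>0,\ y\ge-v^{3/2}/2\}$ we have $\dot v\le g(v)/2$, so every stay in $\pm U$ is finite. A solution that never settles must therefore visit $W=\{v>0,\ y<-v^{3/2}/2\}$ or $-W$ arbitrarily near the origin.

Start at such a point of $W$. For all large $k$, $v$ cannot fall to $2^{-k}$ while $y<-2^{-3k/2}$, and meanwhile $\dot y\ge2^{-k}$. Since $\sum_k2^{-k/2}<\infty$, $y$ increases to zero in finite time. Suppose that $v>0$ at that time. The last stay in $U$ then began at a point $v=b$, $y=-b^{3/2}/2$. It lasted $O(b^{2/3})$ with $\dot y\le2b$, so $y$ gained only $O(b^{5/3})$. This is impossible for small $b$. Hence the solution settles, without overshoot after the visit to $W$.

### B. Homogeneous Protocols with Two Scalars

The design in [1] uses the dilation $\mathbf d(s)=\exp(sG_{\mathbf d})$, where $G_{\mathbf d}=\operatorname{diag}\{1-\mu(n-k)\}_{k=1}^n$ and $\mu<0$.

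**Proposition 1.** *Let $n\ge3$ and $m\le2$. Suppose that $k(e)=f(Me)$ satisfies $k(\mathbf d(s)e)=\exp((1+\mu)s)k(e)$ for all $s$ and $e$, and that finite-time consensus is achieved. Then every solution starting at $-\eta_1$ overshoots.*

*Proof.* The directions along which $k$ is invariant form a subspace that contains $\ker M$ and is preserved by $\mathbf d(s)$. The weights are distinct, so this subspace is spanned by basis vectors. By Lemma 2, it equals $\ker M=\operatorname{span}\{\eta_2,\dots,\eta_{n-1}\}$. Thus $k=\tilde f(y,y^{(n-1)})$, with $\tilde f$ continuous away from zero.

There are no nonzero equilibria, so $\tilde f(y,0)$ has a constant sign for $y<0$. Starting from $-\eta_1$, the component $y^{(n-1)}$ takes this sign and keeps it as long as $y<0$. Then $\dot y$ has the same sign, and $|\dot y|$ increases. A negative sign contradicts convergence. Hence $y$ reaches zero with $\dot y>0$. ∎

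## V. Fixed-time Non-overshooting Consensus Control Design

Let $r=n-1\ge2$ and $\xi=(y,\dots,y^{(r-1)})^\top$. Choose
$$M=\begin{pmatrix}1&0&\cdots&0\\1&1&\cdots&1\end{pmatrix},\qquad Me=\begin{pmatrix}y\\ \sigma\end{pmatrix},\qquad f(y,\sigma)=y-\sigma+g(y,\sigma).$$
The error equation (3) becomes
$$y^{(r)}+\dots+\dot y+y=\sigma,\qquad \dot\sigma=g(y,\sigma).\tag{6}$$

**Theorem 2.** *Let $n\ge3$, $T_c>0$ and $L>0$, and let $M$ be as above. There is a continuous odd function $f:\mathbb R^2\to\mathbb R$, independent of $N$ and of the graph, such that the protocol (2)*

a) *achieves fixed-time consensus, with all settling times at most $T_c$;*

b) *is non-overshooting on the cone*
$$\mathcal C_L=\{e:\ y<0,\ |y^{(k)}|\le L|y|\text{ for }1\le k\le n-1\}.$$

The proof occupies this section. The quantity $w=\sigma-y$ serves as the input of a chain of length $r$. To exclude equilibria, $g$ must keep its sign on the half-line $w=0$, $y<0$, and we take it positive there. Since $\dot w=g-\dot y$, a follower with $y<0$ and $\dot y\le0$ then cannot change $w$ from positive to negative. We first find a stabilizer that never asks for such a change.

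### A. A Reference Feedback with a Sign Constraint

**Lemma 4.** *Let $r\ge2$. There are $R\ge1$, $\rho_0\in(0,\frac12)$ and a continuous function $\kappa:\mathbb R^r\to\mathbb R$, with $\kappa(s\xi)=s\kappa(\xi)$ for all $s\in\mathbb R$, such that*

a) *$|\kappa(\xi)|\le R|\xi_1|$ and $\kappa(-\eta_1)>0$;*

b) *$\kappa(\xi)\ge0$ whenever $\xi_1<0$ and $\xi_2\le\rho_0|\xi_1|$;*

c) *all solutions of*
$$y^{(r)}=\kappa(\xi)\tag{7}$$
*satisfy $|\xi(t)|\le C\exp(-ct)|\xi(0)|$;*

d) *there are $T_0>0$ and a compact subset $S$ of the unit sphere, with $-\eta_1$ in its relative interior $\operatorname{int}S$, such that solutions of (7) starting in $S$ have $y<0$ for all $t\ge0$, and $\xi/|\xi|\in\operatorname{int}S$ for all $t\ge T_0$.*

*Proof.* We impose the constraint on a linear feedback. We then restore stability by shrinking the solution just before each zero of $y$.

*Step 1: the constraint.* Define the linear function $\kappa_0$ by $y^{(r)}-\kappa_0(\xi)=\prod_{k=1}^r(D+k)y$. With this feedback, the solution from $-\eta_1$ is $y=(1-\exp(-t))^r-1$. Let $\mathcal O$ be the closure of the set of its directions $\xi/|\xi|$, and put $\rho=-\xi_2/\xi_1$.

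On $\mathcal O$ we have $\xi_1<0$ and $0\le\rho\le1$. Moreover, $\rho=0$ only at $-\eta_1$, where $\kappa_0=r!$. So we can choose $\rho_0\in(0,\frac12)$ with $\kappa_0>0$ on $\mathcal O\cap\{\rho\le2\rho_0\}$.

Let $\pi:\mathbb R\to[0,1]$ be continuous, equal to one on $(-\infty,\rho_0]$ and to zero on $[2\rho_0,\infty)$. For $\xi_1<0$, put
$$\kappa_1=\kappa_0+\pi(\rho)\max\{-\kappa_0,0\}.$$
Extend $\kappa_1$ as an odd function that vanishes on $\{\xi_1=0\}$.

In this proof, solutions are taken in the sense of Carathéodory. If $|y^{(r)}|\le C|\xi|$ and $\xi(0)\ne0$, then $\xi$ never vanishes, so the zeros of $y$ are isolated and have multiplicity at most $r-1$. The Arzelà–Ascoli and dominated convergence theorems then show that the $\kappa_1$-solutions on a compact time interval with $|\xi(0)|=1$ form a compact set. In particular, $|\xi(t)|\le C\max_{[t-1,t]}|y|$ along all $\kappa_1$-solutions.

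Suppose that $y<0$ on $(0,t]$. Then $\prod_k(D+k)y\ge0$ there, and this operator has a nonnegative impulse response. So $y$ lies between zero and the free linear response, and $|\xi(t)|\le C\exp(-t)|\xi(0)|$ for $t\ge1$. The case $y>0$ is symmetric. Hence, for some $T_1$:

(∗) every $\kappa_1$-solution with $|\xi(0)|=1$ and $|\xi(T_1)|\ge\frac12$ has a zero of $y$ in $(0,T_1]$.

*Step 2: radial damping can be realized by feedback.* The set $Q=\{\zeta\in\mathbb R^r:\zeta_1<0<\zeta_2\}$ is mapped diffeomorphically onto $\mathbb R^r$ by the coordinates
$$\alpha=\ln|\zeta_1|,\qquad \beta=\ln\rho(\zeta),\qquad b_k=\frac{\zeta_k}{\zeta_1\rho^{k-1}}\quad(3\le k\le r).$$
Put also $b_1=1$, $b_2=-1$ and $b_{r+1}=\kappa_0/(\zeta_1\rho^r)$. The last function is a linear combination of the terms $b_k\exp(-(r+1-k)\beta)$, $k\le r$.

Let $\chi(b_3,\dots,b_r)\ge0$ be smooth, compactly supported, and equal to one when all $|b_k|\le2$. For $r=2$, take $\chi=1$. Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. For $\varepsilon\in(0,1]$ and $H>3$, define on $Q$
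$$a=\varepsilon\rho\,\psi(\beta-1)\,\psi(H-\beta)\,\chi(b).$$
Extend $a$ evenly to $-Q$, and by zero elsewhere. It is smooth away from the origin and invariant under scaling. The solutions of
$$\dot\zeta=A\zeta+B\kappa_1(\zeta)-a(\zeta)\zeta\tag{8}$$
are exactly the functions $\zeta(t)=\exp(-\int_0^ta(\xi))\,\xi(t)$, where $\xi$ is a $\kappa_1$-solution.

On $Q\cap\{\beta>0\}$ we have $\kappa_1=\kappa_0$, and the derivative $\mathcal D$ along (8) satisfies
$$\frac{\mathcal D\alpha}\rho=-1-\frac a\rho,\qquad \frac{\mathcal D\beta}\rho=1-b_3,\qquad \frac{\mathcal Db_k}\rho=b_{k+1}+b_k-(k-1)(1-b_3)b_k.$$
On the support of $a$, these right-hand sides and $a/(\varepsilon\rho)$ are bounded, together with each of their derivatives in $(\beta,b)$, independently of $H$ and $\varepsilon$. By induction,
$$\mathcal D^{k-1}\zeta_1=\zeta_1\rho^{k-1}\big(b_k+\varepsilon E_k(\beta,b)\big),\qquad 1\le k\le r,$$
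where $E_1=0$, and each $E_k$ vanishes outside the support of $a$ and obeys bounds of the same kind.

In our coordinates, the map $\Psi(\zeta)=(\zeta_1,\mathcal D\zeta_1,\dots,\mathcal D^{r-1}\zeta_1)$ is therefore
$$(\alpha,\beta,b_k)\mapsto\Big(\alpha,\ \beta+\ln(1-\varepsilon E_2),\ \frac{b_k+\varepsilon E_k}{(1-\varepsilon E_2)^{k-1}}\Big).$$
This formula defines a map on all of $\mathbb R^r$ that differs from the identity by a map with Lipschitz constant $O(\varepsilon)$, uniformly in $H$. Fix $\varepsilon$ so that this constant is below one. Then $\Psi$ is a diffeomorphism of $Q$ for every $H$.

Extend $\Psi$ oddly to $-Q$, and by the identity elsewhere. It commutes with scaling, so $c|\zeta|\le|\Psi(\zeta)|\le C|\zeta|$. By its definition, it transforms (8) into a chain $y^{(r)}=\kappa_2(\xi)$. The function $\kappa_2$ is odd, homogeneous of degree one, bounded by $C|\xi|$ and continuous where $\xi_1\ne0$. It equals $\kappa_1$ outside the support of $a$, and in particular where $\rho<2$.

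*Step 3: the damping can be made large.* Let $t$ increase to a zero $t_0$ of $y$, of multiplicity $p$, along a $\kappa_1$-solution. Taylor's formula gives
$$\rho\sim\frac p{t_0-t},\qquad |b_{k+1}|\to\frac{p(p-1)\cdots(p-k+1)}{p^k}\le1\quad(2\le k<r).$$
Hence $\exp(-\int_0^{T_1}a(\xi))$ decreases to zero as $H\to\infty$, for each solution in (∗). These solutions form a compact set, so the convergence is uniform by Dini's theorem. For large $H$, all solutions of (8) thus satisfy $|\zeta(T_1)|\le|\zeta(0)|/2$. Therefore $\kappa_2$ has property c).

*Step 4: continuity.* Let $\kappa$ be $\kappa_2$ clipped to the interval $[-R|\xi_1|,R|\xi_1|]$. It is continuous and satisfies a) and b). Choose $T_2$ such that $\kappa_2$-solutions shrink by a factor of four in time $T_2$. As $R\to\infty$, limits of $\kappa$-solutions from the unit sphere are $\kappa_2$-solutions, by the compactness argument of Step 1. For large $R$, all $\kappa$-solutions therefore shrink by a factor of two in time $T_2$. This gives c).

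For large $R$, we also have $\kappa=\kappa_0$ in a conic neighborhood of $\mathcal O$. The arc $\mathcal O$ ends at an eigenvector of the simple dominant eigenvalue $-1$. This point is asymptotically stable for the induced flow on the sphere. So d) holds when $S$ is the union of two small closed caps around the ends of $\mathcal O$. ∎

### B. Reading the Derivatives during a Crossing

Fix $0<\delta<\Delta$. A *regular crossing* of a compact interval $I$ is a $C^r$ function $y(t)$ that runs from one end of $I$ to the other, with $|\dot y|\ge\delta$ and $|y^{(k)}|\le\Delta$ for $1\le k\le r$. It is *rightward* if $\dot y>0$, and *leftward* otherwise.

**Lemma 5.** *Let $U\subset W$ be compact intervals, let $h>0$, and let $\varphi:I\times\mathbb R^{r-1}\to U$ be continuous. There is a Lipschitz function $G(y,s)$, vanishing outside $I\times W^h$, such that*

a) *$|G|\le C\Delta(|W|+h)/|I|$ with an absolute constant $C$;*

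b) *$G\le0$ for $s\ge\max U+h$, and $G\ge0$ for $s\le\min U-h$;*

c) *every regular crossing contains an instant $t_1$ such that all solutions of $\dot s=G(y(t),s)$ that start in $W$ end within $h$ of $\varphi(\xi(t_1))$.*

*Proof.* Divide $I$ into five equal parts $I_1,\dots,I_5$, from left to right. We define $G$ on $I_3,I_4,I_5$ for rightward crossings. The reflected construction on $I_2,I_1$, with the same $G$ on $I_3$, treats leftward crossings.

Outside $I_3$, the function $G$ will vanish for $s\notin U^{h/2}$. So a solution starting in $W$ enters $I_3$ in $W^{h/2}$, whichever the direction. Fix $s_0\in U$. A small number $\vartheta>0$ is chosen last.

*Reset on $I_3$.* Put $G=\Delta(|W|+h)\,\omega(y)\psi(s)$, where $\omega\le10/|I|$ is a bump on $I_3$. Here $\psi$ is Lipschitz and supported in $W^h$, with $|\psi|\le1$ and $(s_0-s)\psi\ge0$, and $|\psi|=1$ for $s\in W^{h/2}$, $|s-s_0|\ge\vartheta$. Since $\int\omega(y(t))\,dt\ge1/\Delta$, the variable $q=(s-s_0)/\vartheta$ leaves $I_3$ in $[-1,1]$.

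*Computation on $I_4$.* Let $t_1$ be the instant at which the left end $y_1$ of $I_4$ is passed. Regard $\theta=1/\dot y$ as a function of $y$, and put $z=(\theta,\theta',\dots,\theta^{(r-2)})(y_1)$. Over all rightward regular crossings, $\theta\ge1/\Delta$, and $\theta,\dots,\theta^{(r-1)}$ are uniformly bounded. Since
$$y^{(k)}=\big(\theta^{-1}\tfrac d{dy}\big)^{k-1}\theta^{-1},$$
the value $\varphi(\xi(t_1))$ is a continuous function of $z$ on a compact set.

Apply Lemma 3 to this function, with error $h/8$. Since $\max\{q,p^\top z+d\}=\max\{q-p^\top z,d\}+p^\top z$, the resulting composition consists of additions of linear functions of $z$, and of maxima and minima with constants. Assign these operations to consecutive subintervals of $[y_1,y_1+l]\subset I_4$, each with its own bump $\omega$.

- The equation $\dot q=\sum_{k=0}^{r-2}(-1)^kp_k\,\omega^{(k)}(y)$ adds $\int\omega\sum_kp_k\theta^{(k)}dy=p^\top z+O(l)$ to $q$. This is the integration by parts used in the modulating function method [16].
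- The equation $\dot q=K\omega(y)\max\{d-q,0\}$ multiplies a positive value of $d-q$ by at most $\exp(-K/\Delta)$, and leaves other values unchanged. Minima are treated symmetrically.

All these maps are nonexpansive in $q$, so their errors add. For small $l$ and large $K$, the final value of $q$ is within $h/4$ of $\varphi(\xi(t_1))$. All intermediate values lie in one bounded interval, and we cut the field off beyond it. In the variable $s$, this part of $G$ has amplitude $O(\vartheta)$ and is supported in $|s-s_0|=O(\vartheta)$. Thus it meets the required bounds for small $\vartheta$, however many operations are used.

*Amplification on $I_5$.* Take a grid $s_1<s_2<\cdots$ of step at most $h/4$ that runs from one end of $U^{h/4}$ to the other. Choose disjoint closed intervals $J_k$ centered at $s_k$, of positive length at most $h/4$. Over the middle third of $I_5$, join $s_0+\vartheta J_k$ to $J_k$ by a trapezoid, and continue it horizontally over the outer thirds. These tubes are disjoint. For small $\vartheta$, they lie in $I_5\times U^{3h/8}$, and their edges have slopes at most $15(|U|+h)/|I|$ in absolute value.

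Put $K'=16\Delta(|U|+h)/|I|$. Choose a Lipschitz function, bounded by $K'$ and zero for $s\notin U^{h/2}$, that equals $K'$ on the lower edges and $-K'$ on the upper edges. Let $G$ be its product with a cutoff in $y$ that has values in $[0,1]$, is supported in $I_5$, and equals one on the middle third.

Each tube is invariant, and solutions of a scalar Lipschitz equation preserve order. So a solution entering with $q\in[s_k,s_{k+1}]$ leaves with $s$ between $\min J_k$ and $\max J_{k+1}$. This is within $h$ of $\varphi(\xi(t_1))$. ∎

### C. The Consensus Protocol

Fix $\kappa$, $R$ and $\rho_0$ from Lemma 4. For a large integer $\Lambda$, put
$$\lambda(y)=\big(\Lambda+\big|\log_2|y|\big|\big)^2,\qquad \lambda_j=\lambda(2^j),\qquad g_0(y)=-\tfrac{\rho_0}4\lambda(y)y.$$
For $j\in\mathbb Z$, the *$j$-units* measure $y$ in multiples of $2^j$, time in multiples of $1/\lambda_j$, $\sigma$ in multiples of $2^j\lambda_j^r$, and $g$ in multiples of $2^j\lambda_j^{r+1}$. Put $\gamma=1/\lambda_j$ and $\tau=\gamma^r$. In these units, (6) reads
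$$y^{(r)}+\gamma y^{(r-1)}+\dots+\gamma^ry=\sigma,\qquad \dot\sigma=g,\tag{9}$$
and
$$w=\sigma-\tau y,\qquad \dot w=g-\tau\dot y,\qquad g_0=-\frac{\rho_0}4\,\frac{\lambda(2^jy)}{\lambda_j}\,\tau y.\tag{10}$$

The *$j$th band* is the interval $-2\le y\le-1$ in $j$-units. We define $g$ over it in these units.

Put $h=\tau^4$. Divide the band into intervals of length $\tau^2$. At the center $y_c$ of each, place a *cell* made of five intervals of length $\tau^8$. The middle three, $I_-,I_0,I_+$ from left to right, form its *core*. In the cell, use the variable $s=\sigma-\tau y_c$, so that $|s-w|\le h$. Take $\delta=\tau^6$ and $\Delta=1/\tau$, and choose four Lipschitz functions of $(y,s)$.

- $G_-$ is given by Lemma 5 on $I_-$, with $\varphi=\min\{\kappa,-4h\}$, $U=[-2R,-4h]$ and $W=[-1/\tau,-4h]$.
- $G_+$ is given by Lemma 5 on $I_+$, with $\varphi=\max\{\kappa,4h\}$, $U=[4h,2R]$ and $W=[4h,1/\tau]$.
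- $G_0=9h\Delta\,\omega(y)\psi(s)$, where $\omega\le2\tau^{-8}$ is a bump on $I_0$, $0\le\psi\le1$, $\psi=1$ on $[-5h,4h]$, and $\psi=0$ outside $[-6h,5h]$. On a regular crossing, it lifts $[-5h,5h]$ into $[4h,5h]$.
- $\chi\in[0,1]$ equals one over the core for $3h\le|s|\le2/\tau$. It vanishes unless $y$ is in the cell and $2h\le|s|\le3/\tau$.

Set
$$g=(1-\chi)g_0+G_-+G_0+G_+$$
over each cell, and $g=g_0$ over the rest of the band. Finally, put $g(-y,-\sigma)=-g(y,\sigma)$ and $g(0,\sigma)=0$.

The function $g$ is locally Lipschitz where $y\neq0$. By Lemma 5a), $|g|\le C\tau^{-10}$ in the units of each band. In the original units this gives $|g|\le C|y|\lambda(y)^{11r+1}$, so $g$ is continuous on $\mathbb R^2$. In the units of each band, the construction also gives:

(P1) $g\ge g_0$ when $|w|\le h$;

(P2) $g\operatorname{sign}\sigma\le|g_0|$ when $|\sigma|\ge5R$;

(P3) $0\le g\le g_0$ outside the cores.

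### D. Convergence Analysis

Put $R_1=5R\exp(R+1)$.

**Lemma 6.** *Let $T\ge1$, $\Lambda_\nu\to\infty$ and $j_\nu\in\mathbb Z$. For each $\nu$, let $(\xi^\nu,\sigma^\nu)$ be a maximal solution of (6) with $\Lambda=\Lambda_\nu$, written in $j_\nu$-units, such that $|\xi^\nu(0)|\le1$ and $|\sigma^\nu(0)|\le R_1$. For large $\nu$, these solutions exist on $[0,T]$ and are bounded there by a constant $K=K(T,R,r)$. Along a subsequence, $\xi^\nu$ converges uniformly to a solution $\xi$ of (7), and*
$$\limsup|\sigma^\nu(T)|\le R_1|\xi(T)|.$$

*Proof.* We work in $j$-units with $j=j_\nu$, so that $\gamma,\tau\to0$. We pass to subsequences without comment.

*Step 1: bounds.* If $-|y|$ lies in the $i$th band, then
$$\lambda_i/\lambda_j\le\Big(1+\frac{1+|\log_2|y||}{\Lambda}\Big)^2.$$
So, uniformly for bounded $y$, the threshold in (P2) is at most $5R|y|+o(1)$, and $g_0=O(\tau)$. As long as $y^\nu$ stays in a fixed bounded set, it follows for $0\le t'\le t\le T$ that
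$$|\sigma^\nu(t)|\le\max\Big\{|\sigma^\nu(t')|,\ 5R\max_{[t',t]}|y^\nu|\Big\}+o(1).\tag{11}$$
Together with (9) and Gronwall's inequality, this gives a bound $K$ that does not depend on the chosen set. Taking the set larger than this bound gives existence on $[0,T]$. Hence $\xi^\nu$ converges uniformly to some $\xi=(y,\dots,y^{(r-1)})^\top$, with $y^{(r-1)}$ Lipschitz.

A compact subset of $\{y<0\}$ meets a bounded number of bands, and $\lambda_i/\lambda_j\to1$ for these bands. In $j$-units, their cells have length of order $\tau^8$, the gaps between cells have length of order $\tau^2$, and their levels $h$ are of order $\tau^4$. By the homogeneity and continuity of $\kappa$, their reference feedback is $\kappa+o(1)$ on bounded sets.

*Step 2: passage through one core.* Consider a regular crossing of a core, in the units of its band, during which $\kappa=k+o(1)$ for a fixed number $k$. Keep the signal $y^\nu(t)$ fixed. The map from the entry value $s$ to the exit value $s'$ is then increasing.

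Let $4h\le s\le1/\tau$. The value stays at least $3h$, so $G_-$ has no effect, and $G_0$ can only raise it within $[3h,5h]$. Lemma 5 gives $s'=\max\{k,0\}+o(1)$, and $s'\le5h$ if $k<0$.

Now let $s=-1/\tau$, or let the crossing be rightward with $-1/\tau\le s\le-4h$. The value enters $I_-$ unchanged and leaves it within $h$ of $\min\{\kappa,-4h\}$. If $k<0$, it does not change afterwards. If $k=0$, it is $o(1)$ and cannot decrease afterwards while negative. If $k>0$, it lies in $[-5h,-3h]$. In that case, on a rightward crossing, it is lifted by $G_0$ and then set to $k+o(1)$ by $G_+$.

By monotonicity, the following holds for every entry value $|s|\le1/\tau$.

(i) If $k=0$, or if $k>0$ and the crossing is rightward, then $s'=k+o(1)$.

(ii) If $k>0$ and the crossing is leftward, then $s'\ge-5h$. If also $s\ge4h$, then $s'=k+o(1)$.

(iii) If $k<0$ and the crossing is rightward, then $s'\le5h$. If also $s\le-4h$, then $s'=k+o(1)$.

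*Step 3: tracking.* Let $J$ be a compact time interval on which $y<0$, and suppose that $|\dot y^\nu|\ge\tau^5$ on $J$ for infinitely many $\nu$. We show that $y^{(r)}=\kappa(\xi)$ almost everywhere on $J$.

All crossings in $J$ are regular for large $\nu$. The total time spent in cells is $O(\tau^{-2}\tau^8\tau^{-5})=O(\tau)$.

The number of cells crossed in any fixed subinterval tends to infinity. Otherwise, an interval of fixed length would be spent in a single gap. There $\dot\sigma^\nu=g_0\ge c\tau$, while $y^\nu$ varies by $O(\tau^2)$. Integrate
$$\dot\sigma^\nu=(D^{r+1}+\gamma D^r+\dots+\gamma^rD)y^\nu$$
against a fixed bump, and move all derivatives onto the bump. This gives $c\tau\le C\tau^2$, a contradiction.

Fix an interior point $t$ of $J$, put $k=\kappa(\xi(t))$, and consider those $\nu$ for which $y^\nu(t)$ lies in a gap. The last two cells before $t$ were crossed within a time $o(1)$ of $t$, so Step 2 applies to both.

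- If $k>0$ and the motion is leftward, (P3) and (10) give $\dot w^\nu\ge\tau|\dot y^\nu|$ between the two cores. So $w^\nu$ rises by at least $c\tau^3\gg h$. By (ii), the second core is entered with $s\ge4h$.
- If $k<0$, Lemma 4b) gives $\dot y(t)>\rho_0|y(t)|$. The motion is therefore rightward, and (P3) and (10) give $\dot w^\nu\le-\tau\dot y^\nu/2$ between the cores. So $w^\nu$ falls by at least $c\tau^3$. By (iii), the second core is entered with $s\le-4h$.

The remaining cases are covered by (i). In every case, the second core is left with $\sigma^\nu=k+o(1)$, and then $\sigma^\nu(t)=k+o(1)$ by (P3). By bounded convergence, $\sigma^\nu\to\kappa(\xi)$ in $L^1(J)$. The claim follows from (9).

*Step 4: the limit does not pause.* Suppose that $y$ is a negative constant on an interval. There $\dot y^\nu\to0$ uniformly. By (P1) and (10), $\dot w^\nu\ge c\tau$ whenever $|w^\nu|\le c\tau^4$. So $w^\nu$ visits this strip at most once, for a time $O(\tau^3)$. Hence $|w^\nu|\ge c\tau^4$ on a fixed subinterval $J$.

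Choose $r$ disjoint closed subintervals of $J$. Since $y^{(r)}=0<\kappa(\xi)$ there, Step 3 applies to none of them. So, for large $\nu$, each contains a point at which $|\dot y^\nu|<\tau^5$.

We have $w^\nu=P(D)\dot y^\nu$, where $P(D)=D^{r-1}+\gamma D^{r-2}+\dots+\gamma^{r-1}$. As $\gamma\to0$, the solution space of $DP(D)p=0$ tends to the space of polynomials of degree less than $r$. Some $p$ in this space therefore interpolates $\dot y^\nu$ at the $r$ separated points, and the constant $P(D)p$ is $O(\tau^5)$.

We now use Pólya's form of Rolle's theorem [17]. The roots of $P$ have modulus $\gamma$, and
$$(D-a)^2+b^2=(D-a-b\tan bt)(D-a+b\tan bt).$$
So, when $\gamma T<\pi/2$, the operator $P(D)$ is a product of $r-1$ real first-order factors on $[0,T]$. Applying a factor loses at most one zero. As $\dot y^\nu-p$ has $r$ zeros in $J$, the function $w^\nu-P(D)p$ has a zero in $J$. This contradicts $|w^\nu|\ge c\tau^4$.

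*Step 5: identification of the limit.* By Step 3 and oddness, (7) holds almost everywhere on $\{y\dot y\neq0\}$. It also holds almost everywhere on $\{y=0\}$, where both sides vanish.

At almost every point of $Z=\{y<0,\ \dot y=0\}$, we have $\dot y=\dots=y^{(r)}=0$. If $Z$ had positive measure, two such points $t_1<t_2$ would be so close that $y<0$ and $\kappa(\xi)>0$ between them. Then $y^{(r)}\ge0$ almost everywhere on $[t_1,t_2]$, with zero integral. So $y$ would be constant there, contrary to Step 4. The case $y>0$ is symmetric, and hence $\xi$ solves (7).

Finally, integrating (9) over $[T-1,T]$ gives an instant in this interval at which $|\sigma^\nu|\le2\max_{[T-1,T]}|\xi|+o(1)$. By (11) and $|\dot\xi|\le(R+1)|\xi|$,
$$\limsup|\sigma^\nu(T)|\le5R\max_{[T-1,T]}|\xi|\le R_1|\xi(T)|.\qquad∎$$

*Proof of Theorem 2.* Choose $T\ge\max\{1,T_0\}$ such that $|\xi(T)|\le|\xi(0)|/8$ along (7). Define two sets of states by conditions in $j$-units:
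$$\mathcal B_j=\{|\xi|\le1,\ |\sigma|\le R_1\},\qquad \mathcal S_j=\mathcal B_j\cap\{|\xi|\ge\tfrac14,\ \xi/|\xi|\in S\}.$$
We claim that the following holds for all large $\Lambda$ and all $j$, with time in the original units.

(A) Every solution starting in $\mathcal B_j$ stays in $K\mathcal B_j$ on $[0,T/\lambda_j]$ and ends in $\mathcal B_{j-1}$.

(B) Every solution starting in $\mathcal S_j$ has $y<0$ on $[0,T/\lambda_j]$ and ends in $\mathcal S_i$ for some $i<j$.

Suppose not, and apply Lemma 6 to a sequence of counterexamples with $\Lambda_\nu\to\infty$. For fixed $k$, the change from $j$-units to $(j-k)$-units multiplies each coordinate by $2^k+o(1)$. In $(j-1)$-units, the final states therefore satisfy $|\xi|\le\frac14+o(1)$ and $|\sigma|\le R_1/4+o(1)$. So (A) holds for large $\nu$.

In case (B), Lemma 4d) shows that the limit has $y<0$ on $[0,T]$ and a final direction in $\operatorname{int}S$. Choose $k\ge1$ with $2^k|\xi(T)|\in(\frac13,\frac23]$. For large $\nu$, we have $y^\nu<0$ on $[0,T]$, and the final state lies in $\mathcal S_{j-k}$. This contradiction proves the claim.

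Each $\mathcal B_j$ is a neighborhood of the origin. These sets cover $\mathbb R^n$ and shrink to the origin as $j\to-\infty$. By (A), a solution starting in $\mathcal B_j$ stays in $\bigcup_{i\le j}K\mathcal B_i$ up to the time
$$\sum_{i\le j}\frac T{\lambda_i}\le T\sum_{i\in\mathbb Z}\frac1{(\Lambda+|i|)^2}\le\frac{3T}\Lambda,$$
at which it is zero. Since $0\in\mathcal B_j$, the argument can be repeated, and the solution stays in that union forever. This proves Lyapunov stability, and in particular no solution leaves the origin. Taking $\Lambda\ge3T/T_c$ gives a).

Let $e(0)\in\mathcal C_L$, and choose $j$ with $2^{-j}|y(0)|\in(\frac14,\frac12]$. In $j$-units, $\xi_2,\dots,\xi_r$ and $\sigma$ are $O((1+L)\Lambda^{-2})$. So $e(0)\in\mathcal S_j$ once $\Lambda$ is large enough in terms of $L$ and $n$. Repeated use of (B) shows that $y<0$ until the origin is reached. This proves b). ∎

**Corollary 1.** *Let $n\ge2$, and let $\mathcal K$ be a compact subset of $\{y<0\}$. The least $m$ for which a protocol (2) achieves uniform finite-time consensus and is non-overshooting on $\mathcal K$ is $m=2$.*

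*Proof.* Theorem 1 gives $m\ge2$. For $n\ge3$, we have $\mathcal K\subset\mathcal C_L$ for some $L$, and Theorem 2 applies.

For $n=2$, take $M=I_2$. By [6, Theorem 1] (see also [1, Theorem 3]), for any $\lambda>0$ and any bounded subset of $\{y\le0,\ \dot y+\lambda y\le0\}$, there is a uniformly finite-time stabilizer that is non-overshooting on this subset. It is bounded and continuous away from zero. The set $\mathcal K$ is such a subset for large $\lambda$. ∎

## VI. Conclusion

For disturbance-free integrator chains and static protocols with a linear transmitted vector, one scalar gives asymptotic non-overshooting consensus. Uniform finite-time non-overshooting consensus needs exactly two at every order $n\ge2$. For $n\ge3$, two scalars also give any prescribed deadline, but a weighted homogeneous control of two scalars overshoots from rest.

The control constructed here has a very fine structure, and no robustness to noise or disturbances is claimed. The lower bounds do not cover protocols with internal states or with coupled error equations. Two questions remain open: the least dimension for homogeneous controls when $n\ge4$, and whether one scalar can give non-uniform finite-time consensus when $n\ge3$.

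## References

[1] M. Li, A. Polyakov, S. Wang, and G. Zheng, "Finite-time non-overshooting leader-following consensus control for multi-agent systems," arXiv:2412.07855, 2024.

[2] W. Ni and D. Cheng, "Leader-following consensus of multi-agent systems under fixed and switching topologies," *Systems & Control Letters*, vol. 59, pp. 209–217, 2010.

[3] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, pp. 751–766, 2000.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 2106–2110, 2012.

[5] M. Krstic and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Autom. Control*, vol. 51, pp. 1938–1943, 2006.

[6] A. Polyakov and M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," *IEEE Trans. Autom. Control*, vol. 68, pp. 6434–6449, 2023.

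[7] A. Polyakov and M. Krstic, "Homogeneous control systems on cones and nonovershooting finite-time stabilizers," arXiv:2305.08951, 2023.

[8] W. Ren, "Multi-vehicle consensus with a time-varying reference state," *Systems & Control Letters*, vol. 56, pp. 474–483, 2007.

[9] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, pp. 187–216, 1994.

[10] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*, LNCS 1066. Springer, 1996, pp. 173–185.

[11] K.-K. Zhang and E. Fridman, "Using artificial delays for prescribed/fixed-time static output feedback control of linear systems," arXiv:2610.33878, 2026.

[12] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

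[13] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[16] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, pp. 547–552, 1957.

[17] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, pp. 312–324, 1922.
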